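\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemme}{Lemma}
\theoremstyle{definition}
\newtheorem{rmq}{Remark}
\newtheorem{exemple}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OP}{\mathrm O_{\mathbb P}}
\newcommand{\oP}{\mathrm o_{\mathbb P}}

\begin{document}
\title{Fast and efficient calibration of weak FARIMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study FARIMA models whose innovations are uncorrelated but otherwise dependent. For these models, Le Cam's one-step procedure is known to reproduce the asymptotic covariance $\Omega$ of the least squares estimator. We modify the step and obtain an asymptotically normal estimator with covariance $\Omega_*\le\Omega$. The ratio of the variances can be arbitrarily large. For stationary models, we prove that $\Omega_*$ is the exact asymptotic minimax bound, among all estimators, over noises with nearly the same variance and long-run fourth-order structure. The estimator requires a weaker mixing condition than the existing one-step theory and covers every real memory parameter. It is computed in one pass, with $\mathrm O(n\ell_n)$ operations on the data and $\mathrm O(\ell_n^2)$ stored numbers, where $\ell_n\to\infty$ as slowly as desired.
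\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62M10; secondary 62F12, 62G20.\\
\textbf{Keywords:} Weak FARIMA models; One-step estimator; Asymptotic normality; Asymptotic minimax bound.

\section{Introduction}

Series recorded in hydrology, finance or network traffic often have autocorrelations that decay like a power of the lag. The standard parametric description of this long memory is the FARIMA model of Granger and Joyeux \cite{GJ} and Hosking \cite{Hos}. It is called strong when its innovations are independent, semi-strong when they are martingale differences, and weak when they are merely uncorrelated. The weak version is the one suited to linear representations of nonlinear processes.

For weak models, asymptotic normality was proved by Shao \cite{Shao} for Whittle's estimator, and by Boubacar Ma\"inassara, Esstafa and Saussereau \cite{BMES} for the least squares estimator (LSE). The limiting covariance is a sandwich matrix $\Omega$. Ben Hariz, Brouste, Esstafa and Soltane \cite[Theorem 2]{BBES} obtained the same limit, for a memory parameter $d_0\in(0,1/2)$, by computing the LSE on $n^\delta$ observations, $\delta>1/2$, and making one Newton step in the manner of Le Cam \cite{LC}. The later preprint \cite{HAL} develops the analogous procedure for Whittle's estimator. Both works reproduce the precision of a classical estimator at a lower cost.

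In this paper we improve Theorem 2 of \cite{BBES} by changing the step. We apply it to a slowly growing number of sample autocovariances of the differenced series, with estimated optimal weights. There are three consequences.
\begin{itemize}
\item The covariance drops from $\Omega$ to a matrix $\Omega_*$ (Theorem~\ref{th:clt}), which no estimator can improve in the minimax sense of Theorem~\ref{th:lam}.
\item Every real $d_0$ is covered, and the weight $(h+1)^2$ in the mixing condition becomes $h+1$. One step suffices if $\delta>1/2$. For any $\delta>0$, a fixed number of steps suffices, and they do not return to the data.
\item The series is read once, and is neither stored nor fractionally filtered.
\end{itemize}

Several ingredients come from earlier work. Optimal weighting of moments is due to Hansen \cite{Han}. Tieslau, Schmidt and Baillie \cite{TSB} fitted long memory models to finitely many sample autocorrelations, and Mayoral \cite{May} used residual autocorrelations. Repeating a Newton step to compensate for a slow initial estimator is classical \cite{Rob88,KM}. The closest efficiency results concern short memory. Broze, Francq and Zako\"ian \cite{BFZ} showed that additional moment conditions improve the estimation of weak AR models. Kuersteiner \cite{Kue} constructed the optimal instrumental variables estimator for ARMA models with martingale difference noise. The adaptive estimators of Robinson \cite{Rob05} treat fractional models, but rely on independent innovations.

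Our lower bound follows Chamberlain \cite{Cha} in replacing the true law by a simpler neighbour. Tilted blocks assembled into a regenerative process are used by Sueishi \cite{Sue}, for finitely many moment restrictions on observed variables. Here there are infinitely many restrictions, and they bear on a noise that depends on the unobserved past. We need perturbed noises that are exactly uncorrelated at every lag and mixing uniformly in $n$.

Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:num} evaluates the gain on an example. The proofs occupy Section~\ref{sec:proofs}.

\section{Efficient one-step estimation of weak FARIMA models}\label{sec:main}

We first describe the model and the estimator. We then give the limit theorems and compare $\Omega_*$ with $\Omega$.

\subsection{Statement of the problem and notations}

Put $r=p+q+1$. For $\theta=(\theta_1,\dots,\theta_{p+q},d)'$, let $a_\theta(z)=1-\sum_{i=1}^p\theta_iz^i$ and $b_\theta(z)=1-\sum_{j=1}^q\theta_{p+j}z^j$. Fix an integer $k\ge1$. Let $\Theta$ be the set of $\theta$ such that $d<k$ and $a_\theta b_\theta$ has no zero in the closed unit disk. Define
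\[
\phi_\theta(z)=(1-z)^{-d}\,b_\theta(z)/a_\theta(z),\qquad
\psi_\theta(z)=(1-z)^k\phi_\theta(z)=\sum_{j\ge0}\psi_j(\theta)z^j .
\]
With $L$ the back-shift operator, we observe $X_1,\dots,X_n$, where
\begin{equation}\label{model}
Z_t:=(1-L)^kX_t=\psi_{\theta_0}(L)\epsilon_t
\end{equation}
and $(\epsilon_t)$ is centered and uncorrelated, with variance $\sigma_0^2>0$ and law $P_0$. If $d_0<1/2$, the stationary FARIMA process $X_t=\phi_{\theta_0}(L)\epsilon_t$ satisfies \eqref{model} with $k=1$. For $d_0\ge1/2$, \eqref{model} defines the nonstationary model. An unknown mean, or a polynomial trend of degree less than $k$, does not affect $Z_t$.

Choose any $\delta\in(0,1]$, integers $\ell=\ell_n$ and $B=B_n$, and $\rho=\rho_n>0$, with
\begin{equation}\label{tuning}
\ell\to\infty,\qquad\rho\to0,\qquad\log(\ell/\rho)=\mathrm o(\log B),\qquad\log B=\mathrm o(\log n).
\end{equation}
For example, take any $\ell\to\infty$ with $\ell\le\log n$, together with $\rho=1/\ell$ and $B=\lceil\exp\sqrt{\log n}\rceil$.

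The vectors $W_t=(Z_tZ_{t-h})_{0\le h\le\ell}$ are observed at the $n_0=n-k-\ell$ times $k+\ell<t\le n$. Let $\hat\gamma$ be their average. Let $\mathcal I_1,\dots,\mathcal I_m$ be the first $m=\lfloor\min(n^\delta,n_0)/B\rfloor$ disjoint batches of $B$ consecutive times, and set
\[
\hat U_i=B^{-1/2}\sum_{t\in\mathcal I_i}(W_t-\hat\gamma),\qquad
\hat\Sigma=\frac1m\sum_{i=1}^m\hat U_i\hat U_i',\qquad \hat S=\hat\Sigma+\rho\,\Id .
\]
Throughout, $\int$ denotes the mean value over $x\in[-\pi,\pi]$. For $\vartheta=(\theta',\sigma^2)'$ let
\[
\gamma_h(\vartheta)=\sigma^2\int|\psi_\theta(e^{ix})|^2\cos hx,\qquad
\gamma(\vartheta)=(\gamma_h(\vartheta))_{0\le h\le\ell},\qquad
D(\vartheta)=\frac{\partial\gamma(\vartheta)}{\partial\vartheta'} .
\]
Given an initial estimator $\theta_n^*$, let $\vartheta^{(0)}$ have components $\theta_n^*$ and $\hat\gamma_0/\gamma_0(\theta_n^*,1)$. For a fixed $N\ge1$ and $0\le j<N$, put
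\begin{equation}\label{step}
\vartheta^{(j+1)}=\vartheta^{(j)}+H(\vartheta^{(j)},\hat S)\{\hat\gamma-\gamma(\vartheta^{(j)})\},
\qquad H(\vartheta,S)=(D'S^{-1}D)^{-1}D'S^{-1},
\end{equation}
where $D=D(\vartheta)$. The estimator $\hat\theta_n$ consists of the first $r$ coordinates of $\vartheta^{(N)}$. If a step is undefined, or if the result is farther than $1/\log n$ from $\theta_n^*$, we set $\hat\theta_n=\theta_n^*$ instead. Finally, $\hat\Omega_n$ is the upper left $r\times r$ block of $(D'\hat S^{-1}D)^{-1}$ at $\vartheta^{(N-1)}$, or $0$ if this is undefined.

\subsection{Asymptotic properties}

Let $\alpha(h)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(\epsilon_t,t\le0)$ and $F\in\sigma(\epsilon_t,t\ge h)$. We make three assumptions.
\begin{itemize}
\item[\bf(H1):] $\theta_0\in\Theta$, the polynomials $a_{\theta_0}$ and $b_{\theta_0}$ are coprime, and $\deg a_{\theta_0}=p$ or $\deg b_{\theta_0}=q$.
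\item[\bf(H2):] $(\epsilon_t)$ is strictly stationary and, for some $\nu>0$, $\E|\epsilon_0|^{4+\nu}<\infty$ and $\sum_{h\ge0}(h+1)\alpha(h)^{\nu/(4+\nu)}<\infty$.
\item[\bf(H3):] $\theta_n^*-\theta_0=\OP(n^{-\beta})$ for some $\beta\in(0,1/2]$, and $2^N\beta>1/2$.
\end{itemize}
Assumption (H1) is the usual identifiability condition; without its last part the matrix $J(\theta_0)$ of \cite{BBES} is singular. Theorem 2 of \cite{BBES} assumes (H2) with $(h+1)^2$ in place of $h+1$. Under the assumptions of that theorem, the LSE on $[n^\delta]$ observations has $\beta=\delta/2$ by \cite[Theorem 2]{BMES}. Then (H3) reads $2^N\delta>1$, and $N=1$ covers the whole range $\delta>1/2$. Proposition~\ref{pr:init} below gives an initial estimator that needs only (H1) and (H2).

Let $\mathbb H$ be the space of real square summable sequences $(y_h)_{h\ge1}$. Define $\Lambda_h\in\R^r$ and a matrix $G$ by
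\[
\frac{\partial}{\partial\theta}\log\phi_{\theta_0}(z)=\sum_{h\ge1}\Lambda_hz^h,\qquad
G(h,l)=\frac1{\sigma_0^4}\sum_{t\in\mathbb Z}\E[\epsilon_0\epsilon_{-h}\epsilon_t\epsilon_{t-l}],\quad h,l\ge1 .
\]
Let $\Lambda:\R^r\to\mathbb H$ have rows $\Lambda_h'$. We shall see that $G$ is a bounded nonnegative operator on $\mathbb H$, and that there is a symmetric matrix $\Omega_*$ with
\begin{equation}\label{omega}
c'\Omega_*c=\min\{y'Gy:\ y\in\mathbb H,\ \Lambda'y=c\},\qquad c\in\R^r .
\end{equation}

\begin{thm}[Asymptotic normality]\label{th:clt}
Under {\bf(H1)}--{\bf(H3)} and \eqref{tuning},
\[
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,\Omega_*),\qquad
\hat\Omega_n\xrightarrow{\ \mathbb P\ }\Omega_* .
\]
If $\theta_n^*$ is strongly consistent, so is $\hat\theta_n$.
\end{thm}

We turn to optimality. Keep $\nu$ fixed. Let $\mathcal W(C)$ be the set of laws $P$ of strictly stationary, centered, uncorrelated sequences with variance $\sigma_P^2\ge1/C$ for which both quantities in (H2) are at most $C$. Write $G_P$ for the operator attached to $P$ and $\|\cdot\|$ for the operator norm. Let
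\[
\mathcal V(\eta,C)=\{(\theta,P):\ P\in\mathcal W(C),\ \max(|\theta-\theta_0|,\,|\sigma_P^2-\sigma_0^2|,\,\|G_P-G\|)\le\eta\}.
\]

\begin{thm}[Asymptotic minimax bound]\label{th:lam}
Assume {\bf(H1)}, {\bf(H2)} and $d_0<1/2$, and let $X_t=\phi_\theta(L)\epsilon_t$ under $(\theta,P)$. Let $c\in\R^r$, and let $\mathcal L:\R\to[0,1]$ be continuous, even and nondecreasing on $[0,\infty)$. Then any estimators $\tilde\theta_n=\tilde\theta_n(X_1,\dots,X_n)$ satisfy
\begin{equation}\label{lam}
\lim_{\eta\downarrow0}\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{(\theta,P)\in\mathcal V(\eta,C)}
\E_{\theta,P}\,\mathcal L\big(\sqrt n\,c'(\tilde\theta_n-\theta)\big)\ \ge\ \E\,\mathcal L\big(\sqrt{c'\Omega_*c}\;\mathcal Z\big),
\end{equation}
where $\mathcal Z$ is standard normal. For $\hat\theta_n$ there is equality, even with $\limsup$ in place of $\liminf$, provided {\bf(H3)} holds uniformly on $\mathcal V(\eta,C)$ for small $\eta$ and every $C$.

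If $(\epsilon_t)$ and $(-\epsilon_t)$ have the same law under $P_0$, these statements remain true when $P$ is also confined to any given weak neighbourhood of $P_0$.
\end{thm}

\begin{rmq}
The last statement applies to symmetric GARCH noises satisfying (H2) and to both noises simulated in \cite{BBES}. For a skewed noise, the theorem gives optimality among noises with nearly the same $\sigma^2$ and $G$, the only features of the noise on which the least squares limit depends. It does not exclude a further gain from third-order moments, and we make no claim on that point.
\end{rmq}

\begin{prop}[Initial estimator and cost]\label{pr:init}
Assume {\bf(H1)}, {\bf(H2)} and \eqref{tuning}. Let $\Theta_1\subset\Theta$ be compact with $\theta_0$ in its interior, and let $\beta=1/(3r)$. Let $\theta_n^*$ minimize
\[
\max_{h\le\ell}\big|\hat\gamma_h/\hat\gamma_0-\gamma_h(\theta,1)/\gamma_0(\theta,1)\big|
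\quad\text{over }\theta\in\Theta_1\cap n^{-\beta}\mathbb Z^r .
\]
Then $\theta_n^*-\theta=\OP(n^{-\beta})$ uniformly on $\mathcal V(\eta,C)$, for small $\eta$ and every $C$. With this choice, $\hat\theta_n$ and $\hat\Omega_n$ require one pass over the data, $\mathrm O(n\ell)$ arithmetic operations, $\mathrm O(\ell^2)$ stored numbers, and $\mathrm O(n^{1/3}\ell)$ evaluations of the deterministic functions $\gamma_h$ and their gradients.
\end{prop}

\begin{rmq}
The Newton step of \cite{BBES} uses all $n$ residuals, which form a convolution of length $n$. By the fast Fourier transform this takes order $n\log n$ operations, with the whole sample in memory.
\end{rmq}

\subsection{Explicit computations of $\Omega_*$}

\begin{prop}\label{pr:comp}
Assume {\bf(H1)} and {\bf(H2)}.
\begin{itemize}
\item[(i)] If $G$ is injective, then $\Omega_*=(\Lambda'G^{-1}\Lambda)^{-1}$.
\item[(ii)] The matrix $\Omega=J^{-1}IJ^{-1}$ of \cite{BBES} equals $(\Lambda'\Lambda)^{-1}\Lambda'G\Lambda(\Lambda'\Lambda)^{-1}$. The difference $\Omega-\Omega_*$ is nonnegative definite. It vanishes if and only if $G$ maps the range of $\Lambda$ into itself.
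\item[(iii)] Suppose that $p=q=0$ and that {\bf(H2)} holds with the weight $(h+1)^2$. Then $\Omega_*<\Omega$ whenever $\Omega$ differs from its strong FARIMA value $6/\pi^2$.
\end{itemize}
\end{prop}

The condition in (ii) is Kruskal's condition \cite{Kru} for ordinary and generalized least squares to agree.

\begin{exemple}\label{ex}
Let $\epsilon_t=\eta_t^{2j}\eta_{t-1}$, with $j\ge0$ an integer and $(\eta_t)$ iid standard normal. The case $j=1$ is the weak noise of \cite{BBES}. In $\epsilon_t\epsilon_{t-h}$, exactly $\eta_{t-1}$ and $\eta_{t-h-1}$ appear with odd powers, so distinct products are orthogonal. Since $\E\eta_0^{4j+2}=(4j+1)\E\eta_0^{4j}$, we get $G=\mathrm{diag}(4j+1,1,1,\dots)$. Put $z=(\Lambda'\Lambda)^{-1}\Lambda_1$. The Sherman--Morrison formula gives
\[
\Omega=(\Lambda'\Lambda)^{-1}+4j\,zz',\qquad
\Omega_*=(\Lambda'\Lambda)^{-1}+\frac{4j}{1+4j(1-\Lambda_1'z)}\,zz' .
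\]
\end{exemple}

\section{Numerical illustrations}\label{sec:num}

For the FARIMA$(0,d,0)$ model, $\Lambda_h=1/h$. In Example~\ref{ex} we then have $\Omega=(\pi^2/6+4j)/(\pi^2/6)^2$ and $\Omega_*=\{\pi^2/6-4j/(4j+1)\}^{-1}$.
\begin{center}
\begin{tabular}{c|ccccc}
$j$&0&1&2&5&$\to\infty$\\\hline
$\Omega$&0.61&2.09&3.56&8.00&$\infty$\\
$\Omega_*$&0.61&1.18&1.32&1.44&1.55
\end{tabular}
\end{center}
For $j=1$ the variance falls by $43\%$, and $\Omega/\Omega_*$ is unbounded in $j$. The gain depends on the model. In the FARIMA$(1,d,1)$ model with $(a,b)=(0.2,0.5)$, one finds $\Lambda_1'z\approx0.99$, so the gain is small for $j=1$. These figures are limiting variances. We report no simulations, and \eqref{tuning} is not a tuning rule for moderate samples.

\section{Proofs}\label{sec:proofs}

To obtain uniform statements, we let the true pair $(\theta,P)$ depend on $n$ in Subsections~\ref{sub:pre} and~\ref{sub:clt}. We require that $P\in\mathcal W(C)$ and that $\vartheta=(\theta',\sigma^2)'$, with $\sigma^2=\sigma_P^2$, stays in a small ball around $\vartheta_0=(\theta_0',\sigma_0^2)'$. The radius does not depend on $C$. Unless stated otherwise, $\Lambda$, $G$ and $\psi_j$ are taken at this true pair.

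The letter $K$ denotes constants that do not depend on $n$, on the lags or on the true pair. The symbol $K_n$ denotes quantities of the form $K(\ell/\rho)^K$. By \eqref{tuning}, $\ell\le B$ for large $n$, and
\begin{equation}\label{slack}
K_nB^{-\varepsilon}\to0,\qquad K_nB^Kn^{-\varepsilon}\to0\qquad\text{for every }\varepsilon>0 .
\end{equation}

\subsection{Preliminary results}\label{sub:pre}

Let $\kappa(t_1,\dots,t_4)$ be the fourth cumulant of the noise, and let $\mathrm{rg}=\max t_i-\min t_i$. If $\mathrm{rg}\ge1$, split the ordered times at their largest gap, which is at least $\mathrm{rg}/3$. As the noise is centered and uncorrelated, $\kappa$ is the covariance of the products on the two sides of this gap. We use Davydov's inequality \cite{Dou}: $|\mathrm{Cov}(U,V)|\le K\alpha^{1-1/s_1-1/s_2}\|U\|_{s_1}\|V\|_{s_2}$, where $\alpha$ is the mixing coefficient between $U$ and $V$. It gives $|\kappa|\le\bar\kappa(\mathrm{rg})$, where $\bar\kappa(0)=K$ and $\bar\kappa(j)=K\alpha(\lceil j/3\rceil)^{\nu/(4+\nu)}$. Therefore
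\begin{equation}\label{cum}
|\kappa(0,-h,t,t-l)|\le\bar\kappa(h\vee l\vee|t|),\qquad\sum_{j\ge0}(j+1)\bar\kappa(j)\le K .
\end{equation}
The sequence $\hat\kappa(j)=\sum_t\bar\kappa(j\vee|t|)$ is nonincreasing and has sum at most $K$. Hence
\begin{equation}\label{HS}
\sum_{h,l\ge0}\hat\kappa(h\vee l)^2=\sum_{j\ge0}(2j+1)\hat\kappa(j)^2\le2\Big(\sum_{j\ge0}\hat\kappa(j)\Big)^2\le K .
\end{equation}
For $h,l\ge0$ put
\[
Y_{t,h}=\epsilon_t\epsilon_{t-h}-\sigma^21_{h=0},\qquad V_T(h)=T^{-1/2}\sum_{t=1}^TY_{t,h},\qquad\Gamma(h,l)=\sum_t\E Y_{0,h}Y_{t,l}.
\]
We have $\E Y_{0,h}Y_{t,l}=\kappa(0,-h,t,t-l)+\sigma^4(1+1_{h=0})1_{t=0,h=l}$. So \eqref{cum} yields, for every finite $E\subset\mathbb Z$,
\begin{equation}\label{Y}
\Big\|\sum_{t\in E}Y_{t,h}\Big\|_2\le K|E|^{1/2},\qquad|\Gamma(h,l)|\le K,\qquad|\E V_T(h)V_T(l)-\Gamma(h,l)|\le K/T .
\end{equation}
By \eqref{HS}, $G-\Id$ is Hilbert--Schmidt. By dominated convergence, the covariance matrix of $(V_T(h))_{h\ge1}$ tends to $\sigma^4G$ in operator norm for fixed $P$. In particular $G\ge0$.

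Next define
\[
U_T(h)=T^{-1/2}\sum_{t=1}^T\{Z_tZ_{t-h}-\gamma_h(\vartheta)\},\qquad
\Psi(l,h)=\sum_{i,j:\,|h+j-i|=l}\psi_i\psi_j,\qquad\Sigma=\Psi'\Gamma\Psi .
\]
We also write $U_T$ and $\Sigma$ for their restrictions to the lags $0,\dots,\ell$. A superscript $B$ means that $Z_t$ is replaced by $\sum_{j\le B}\psi_j\epsilon_{t-j}$ and that the products are centered at their own expectations.

\begin{lemme}\label{le:lin}
There is $\omega\in(0,1/2)$ such that, for all $h,l\ge0$ and $T\ge1$,
\[
\|U_T(h)-U_T^B(h)\|_2\le KB^{-\omega},\qquad|\E U_T(h)U_T(l)-\Sigma(h,l)|\le KT^{-\omega},\qquad|\Sigma(h,l)|\le K .
\]
\end{lemme}
\begin{proof}
Since $|\psi_j|\le K(1+j)^{d-k-1}$ and $d_0<k$, we can choose $\omega$ with $\sum_j(1+j)^\omega|\psi_j|\le K$. Write
\begin{equation}\label{expand}
Z_tZ_{t-h}-\gamma_h(\vartheta)=\sum_{i,j\ge0}\psi_i\psi_j\,Y_{t-\min(i,h+j),\,|h+j-i|} .
\end{equation}
The first bound follows from \eqref{Y} and Minkowski's inequality, applied to the terms with $i\vee j>B$. Removing the time shift in the term $(i,j)$ changes at most $2\min(i,T)$ of the summands over $t$. Thus
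\[
\Big\|U_T(h)-\sum_l\Psi(l,h)V_T(l)\Big\|_2\le K\sum_{i,j}|\psi_i\psi_j|\min(1,i/T)^{1/2}\le KT^{-\omega}.
\]
As $\sum_l|\Psi(l,h)|\le K$, the other two bounds follow from \eqref{Y}.
\end{proof}

\begin{lemme}\label{le:min}
At $(\theta_0,P_0)$, the map $\Lambda$ has rank $r$. There is a linear map $A:\R^r\to\mathbb H$ such that $\Lambda'A=\Id$ and $GA=\Lambda\Omega_*$, where $\Omega_*=A'GA$. Whenever $\Lambda'y=c$,
\begin{equation}\label{pyth}
y'Gy=c'\Omega_*c+(y-Ac)'G(y-Ac).
\end{equation}
In particular \eqref{omega} holds.
\end{lemme}
\begin{proof}
The components of $\partial\log\phi_\theta/\partial\theta$ are $z^i/a(z)$, $-z^j/b(z)$ and $-\log(1-z)$. The logarithm is not rational, so a linear relation between them reduces to $f_1b=f_2a$ with polynomials of degrees $\deg f_1<p$ and $\deg f_2<q$. By (H1), $f_1=f_2=0$. Thus $\Lambda$ has rank $r$.

Let $\Pi$ be the orthogonal projection on $\ker\Lambda'$, and let $G_0$ be the restriction of $\Pi G$ to this space. It is self-adjoint and differs from the identity by a compact operator. Its range is therefore the orthogonal complement of $\ker G_0$ in $\ker\Lambda'$. If $G_0z=0$, then $z'Gz=0$, so $Gz=0$. Hence, with $y^\circ=\Lambda(\Lambda'\Lambda)^{-1}c$, the vector $\Pi Gy^\circ$ lies in the range of $G_0$. Choose $z\in\ker\Lambda'$, linearly in $c$, with $\Pi G(y^\circ+z)=0$, and put $Ac=y^\circ+z$. Then $\Lambda'A=\Id$ and $GA=\Lambda\Omega_*$ for some matrix $\Omega_*$. Multiplying by $A'$ identifies this matrix. Finally, $(y-Ac)'GAc=0$ gives \eqref{pyth}.
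\end{proof}

\begin{lemme}\label{le:geo}
Let $c\in\R^r$ and $\bar c=(c',0)'$.
\begin{itemize}
\item[(i)] If $D(\vartheta)'w=\bar c$, then $y=\sigma^2((\Psi w)_l)_{l\ge1}$ satisfies $\Lambda'y=c$ and $w'\Sigma w=y'Gy$.
\item[(ii)] For all large $\ell$, $D'D\ge\Id/K$ on a fixed neighbourhood of $\vartheta_0$.
\item[(iii)] At $(\theta_0,P_0)$, for every $\varepsilon>0$ there is a finitely supported $w^\varepsilon$ such that, for all large $\ell$, $D'w^\varepsilon=\bar c$ and $(w^\varepsilon)'\Sigma w^\varepsilon\le c'\Omega_*c+\varepsilon$.
\end{itemize}
\end{lemme}
\begin{proof}
Let $f(x)=|\psi_\theta(e^{ix})|^2$. By the definitions of $\Psi$ and $\Lambda$,
\begin{equation}\label{mult}
\sum_{l\ge0}(\Psi w)_l\cos lx=f(x)\sum_hw_h\cos hx,\qquad
\frac{\partial}{\partial\theta}\log f(x)=2\sum_{l\ge1}\Lambda_l\cos lx .
\end{equation}
Differentiate $w'\gamma(\vartheta)$ under the integral and use Parseval's identity. This gives $D'w=F(\Psi w)$, where $F(z)=(\sigma^2\sum_{l\ge1}z_l\Lambda_l',\,z_0)'$. Statement (i) follows.

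The linear map $F$ is continuous on square summable sequences, and at $\vartheta_0$ it is onto $\R^{r+1}$ by Lemma~\ref{le:min}. The sequences $\Psi w$ with $w$ finitely supported form a dense subspace. Indeed, $f>0$ almost everywhere, so an even function orthogonal to every $f\cos hx$ vanishes. Hence $F$ maps this subspace onto $\R^{r+1}$, and finitely many rows of $D(\vartheta_0)$ already have rank $r+1$. Continuity gives (ii).

For (iii), approximate $(0,\sigma_0^{-2}Ac)$ by sequences $\Psi w$. Correct them by a fixed right inverse of $D(\vartheta_0)'$, so that the constraint holds exactly. The corrections tend to zero, and we conclude by (i) and the boundedness of $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:clt}}\label{sub:clt}

Two lemmas control the estimated weights and the linear term.

\begin{lemme}\label{le:cov}
We have $\max_{h,l\le\ell}\E|\hat\Sigma(h,l)-\Sigma(h,l)|\le KB^{-\omega}$ for large $n$.
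\end{lemme}
\begin{proof}
Let $\bar U_i$ be the copy of $U_B^B$ attached to the batch $\mathcal I_i$, and let $F_i=\bar U_i(h)\bar U_i(l)$. By Lemma~\ref{le:lin},
\[
\|\hat U_i(h)-\bar U_i(h)\|_2\le K\big(B^{-\omega}+\sqrt{B/n}\big),\quad\|\bar U_i(h)\|_2\le K,\quad|\E F_i-\Sigma(h,l)|\le KB^{-\omega}.
\]
It remains to bound $m^{-1}\sum_i(F_i-\E F_i)$ in $\mathbb L^1$. Minkowski's inequality gives $\|F_i\|_{1+\nu/4}\le KB$. Replacing $F_i$ by $F_i1_{|F_i|\le m^{1/4}}$ therefore costs at most $KB^{1+\nu/4}m^{-\nu/16}$. Each $F_i$ depends only on the noise in $\mathcal I_i$ and at the $2B$ preceding times. By Davydov's inequality and $\sum_h\alpha(h)\le K$, the average of the truncated variables has variance at most $Km^{-1/2}$. Since $m=n^{\delta-\mathrm o(1)}$, both errors are $\mathrm o(B^{-\omega})$.
\end{proof}

\begin{lemme}\label{le:clt}
Let $w\in\R^{\ell+1}$ be nonrandom, with $|w|\le K_n$ and $w'\Sigma w\to v$. Then $w'U_{n_0}$ converges in law to $\mathcal N(0,v)$.
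\end{lemme}
\begin{proof}
By Lemma~\ref{le:lin} and \eqref{slack}, we may consider $w'U_{n_0}^B=n_0^{-1/2}\sum_{t\le n_0}x_t$. Here $x_t$ is a centered function of $\epsilon_{t-2B},\dots,\epsilon_t$, and $\|x_t\|_{2+\nu/2}\le K_n$. By \eqref{Y} and \eqref{expand}, $\|\sum_{t\in E}x_t\|_2\le K_n|E|^{1/2}$.

We use Bernstein's method, with alternating long and short blocks of lengths $n_1=\lceil n^{\nu/(6+2\nu)}\rceil$ and $n_2=\lceil n^{\nu/(8+2\nu)}\rceil$. The short blocks and the final incomplete block contribute at most $K_n(n_2/n_1+n_1/n)^{1/2}\to0$ in $\mathbb L^2$.

Monotonicity and $P\in\mathcal W(C)$ give $\alpha(h)\le Kh^{-(8+2\nu)/\nu}$, so $\alpha(n_2-2B)\le K/n$. Apply Davydov's inequality successively to the characteristic function of the sum over the long blocks. It differs from that of independent blocks by at most $K(n/n_1)\alpha(n_2-2B)\to0$.

By Lemma~\ref{le:lin} and \eqref{slack}, each long block sum has variance $n_1(v+\mathrm o(1))$. Lyapunov's condition holds because
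\[
(n/n_1)\,(K_nn_1/\sqrt n)^{2+\nu/2}\le K_nn^{-\nu/(12+4\nu)}\to0 .\qedhere
\]
\end{proof}

We can now prove the theorem. Put $S=\Sigma+\rho\,\Id$. By Lemma~\ref{le:cov}, $\|\hat S-S\|=\OP(\ell B^{-\omega})$. With probability tending to one, both matrices belong to the convex set $\{\rho\,\Id\le\tilde S\le K\ell\,\Id\}$. Near $\vartheta_0$, the first two derivatives of $\gamma_h$ are bounded uniformly in $h$. By Lemma~\ref{le:geo}(ii), $D'\tilde S^{-1}D\ge\Id/(K\ell)$ there. Consequently $H$ and $(D'\tilde S^{-1}D)^{-1}$ are bounded by $K_n$ and are $K_n$-Lipschitz in both arguments.

Since $HD=\Id$, Taylor's formula turns \eqref{step} into
\begin{equation}\label{rec}
\vartheta^{(j+1)}-\vartheta=H(\vartheta^{(j)},\hat S)\{\hat\gamma-\gamma(\vartheta)\}+\mathrm O\big(K_n|\vartheta^{(j)}-\vartheta|^2\big).
\end{equation}
We have $|\hat\gamma-\gamma(\vartheta)|=\OP(\sqrt{\ell/n})$. If (H3) holds along the sequence of true pairs, then $\vartheta^{(0)}-\vartheta=\OP(n^{-\beta})$. By induction, all steps are defined with probability tending to one, and
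\[
|\vartheta^{(j)}-\vartheta|=\OP\big(K_n(n^{-1/2}+n^{-2^j\beta})\big),\qquad j\le N .
\]
In particular the fallback $\hat\theta_n=\theta_n^*$ is used with vanishing probability. For $j=N-1$, the remainder in \eqref{rec} is $\oP(n^{-1/2})$, because $2^N\beta>1/2$. By the Lipschitz bound and \eqref{slack}, replacing $H(\vartheta^{(N-1)},\hat S)$ by $H(\vartheta,S)$ also costs $\oP(n^{-1/2})$. Hence
\begin{equation}\label{linear}
\sqrt n\,c'(\hat\theta_n-\theta)=w'\sqrt n\{\hat\gamma-\gamma(\vartheta)\}+\oP(1),\qquad w=H(\vartheta,S)'\bar c .
\end{equation}
The vector $w$ is nonrandom and $|w|\le K_n$. It minimizes $w'Sw$ under the constraint $D'w=\bar c$, and the minimum is $\bar c'(D'S^{-1}D)^{-1}\bar c$. The Lipschitz bound thus also gives $c'\hat\Omega_nc=w'Sw+\oP(1)$.

Now let the true pair be $(\theta_0,P_0)$. By Lemma~\ref{le:geo} and \eqref{omega}, for every $\varepsilon>0$ and large $n$,
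\[
c'\Omega_*c\le w'\Sigma w\le w'Sw\le c'\Omega_*c+\varepsilon+\rho|w^\varepsilon|^2 .
\]
So both $w'\Sigma w$ and $w'Sw$ tend to $c'\Omega_*c$. The vector $\sqrt{n_0}\{\hat\gamma-\gamma(\vartheta)\}$ has the law of $U_{n_0}$. Lemma~\ref{le:clt}, \eqref{linear} and the Cram\'er--Wold device give the limit law, and polarization gives the consistency of $\hat\Omega_n$. The last assertion follows from $|\hat\theta_n-\theta_n^*|\le1/\log n$.\qed

\subsection{Proof of Theorem~\ref{th:lam}}

From now on $\Lambda$, $G$ and $\kappa$ refer to $(\theta_0,P_0)$. Put $v=c'\Omega_*c$.

\paragraph{Upper bound.}
Fix $\varepsilon>0$ and take $w^\varepsilon$ from Lemma~\ref{le:geo}(iii). Using a fixed, sufficiently large number of rows of $D=D(\vartheta)$, set $w^\varepsilon(\vartheta)=w^\varepsilon+D(D'D)^{-1}(\bar c-D'w^\varepsilon)$. This vector satisfies the constraint at $\vartheta$. By Lemma~\ref{le:geo}(i) and \eqref{mult}, $w^\varepsilon(\vartheta)'\Sigma w^\varepsilon(\vartheta)$ is a continuous function of $(\vartheta,G_P)$. For small $\eta$ it is therefore at most $v+2\varepsilon$ on $\mathcal V(\eta,C)$, whatever $C$ is.

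Along any sequence in $\mathcal V(\eta,C)$, the minimizer $w$ in \eqref{linear} then satisfies $\limsup w'\Sigma w\le v+2\varepsilon$. By Lemma~\ref{le:clt}, every subsequence has a further subsequence along which $\sqrt n\,c'(\hat\theta_n-\theta)$ tends to a centered normal law with variance at most $v+2\varepsilon$. The upper limit of the maximal risk is thus at most $\E\mathcal L(\sqrt{v+2\varepsilon}\,\mathcal Z)$. Let $\varepsilon\to0$.

\medskip
The lower bound needs two facts on Toeplitz matrices. Write $\phi=\phi_{\theta_0}=\sum_{j\ge0}\varphi_jz^j$, with $\varphi_j=0$ for $j<0$. Let $\mathsf T_n(f)=(\int fe^{i(t-j)x})_{1\le t,j\le n}$ and $\mathsf T_n=\mathsf T_n(|\phi|^2)$. Then $\mathsf T_n=\Phi\Phi'$, where $\Phi=(\varphi_{t-j})_{1\le t\le n,\,j\le n}$ has columns $\Phi_j$. Constants $K_0$ depend only on $\theta_0$.

\begin{lemme}\label{le:toep}
(i) There are functions $0\le k_n(x)\le K_0n\{1+1/(n|x|)\}^{2d_0}$ such that, for real even $\chi$ with $\int\chi^2|\phi|^2<\infty$, the matrix $E=\mathsf T_n^{-1/2}\mathsf T_n(\chi|\phi|^2)\mathsf T_n^{-1/2}$ satisfies
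\[
\mathrm{tr}\,E=\int\chi k_n,\qquad\mathrm{tr}\,E^2\le\int\chi^2k_n .
\]
(ii) For $n\ge2$, $\sum_{j\le0}|\mathsf T_n^{-1/2}\Phi_j|^2\le K_0\log n$. Moreover $|\mathsf T_n^{-1/2}\Phi_j|\le1$ for every $j$.
\end{lemme}
\begin{proof}
(i) Let $p_0,p_1,\dots$ be the orthonormal polynomials on the circle for the weight $|\phi|^2$, and put $k_n=|\phi|^2\sum_{j<n}|p_j|^2$. The matrix $E$ represents, in an orthonormal basis, multiplication by $\chi$ compressed to the polynomials of degree less than $n$. This gives both trace statements.

Now $\sum_{j<n}|p_j(e^{ix})|^2$ is the maximum of $|Q(e^{ix})|^2$ over polynomials $Q$ of degree less than $n$ with $\int|Q\phi|^2=1$. We may assume $n\ge6$. Cauchy--Schwarz, applied to the Taylor series of $Q\phi$, shows that for $|z|<1$
\[
|Q(z)|\le K_0|1-z|^{d_0}\,\big|1-|z|^2\big|^{-1/2}.
\]
Applying this to $z^{n-1}\overline{Q(1/\bar z)}$ extends the bound to $1<|z|\le1+3/n$. Consider the circle $z=e^{ix}(1+\varrho e^{it})$, with $\varrho=3/n$ if $|1-e^{ix}|\le2/n$, and $\varrho=1/n$ otherwise. On it, $|1-z|$ is comparable to $|x|+1/n$, and $|z|^2-1=\varrho(2\cos t+\varrho)$. The mean value property gives $|Q(e^{ix})|\le K_0\sqrt n(|x|+1/n)^{d_0}$. Since $|\phi(e^{ix})|^2\le K_0|x|^{-2d_0}$, the bound on $k_n$ follows.

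(ii) The number $\pi_j=|\mathsf T_n^{-1/2}\Phi_j|^2$ is the squared norm of the projection of the $j$-th coordinate vector on the row space of $\Phi$. So $\pi_j\le1$ and $\sum_{j\le n}\pi_j=n$. Orthogonalize the rows of $\Phi$ in order, without normalizing. The $j$-th resulting vector has $j$-th coordinate $1$. If $v_j$ is its squared norm, then $\pi_j\ge1/v_j\ge1-\log v_j$ and $\prod_jv_j=\det\mathsf T_n$. Hence $\sum_{j\le0}\pi_j\le\log\det\mathsf T_n$.

Widom's theorem \cite{Wid} states that, for $f_0$ smooth and positive on the circle and $d<1/2$, $\det\mathsf T_n(|1-e^{ix}|^{-2d}f_0)$ is asymptotic to a positive constant times $n^{d^2}\exp(n\int\log f_0)$. Here $f_0=|b_{\theta_0}/a_{\theta_0}|^2$ and $\int\log f_0=0$, which proves (ii).
\end{proof}

\paragraph{Lower bound.}
We may assume $v>0$ and, after rescaling the data, $\sigma_0=1$. Put $y=Ac/v$ and $u=\Omega_*c/v$. By Lemma~\ref{le:min},
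\begin{equation}\label{dual}
Gy=\Lambda u,\qquad y'Gy=1/v,\qquad c'u=1 .
\end{equation}
Fix $\eta>0$, $\iota>1/v$ and $M>0$. Choose $s\in(0,1)$ so small that $\varsigma=1+s^2$ satisfies
\[
s^2<\eta/2,\qquad\varsigma^2/v<\iota,\qquad(1-\varsigma^{-2})\|G-\Id\|<\eta/4 .
\]
Then fix $\varepsilon\in(0,|\Lambda u|)$. We construct a submodel with parameter $\theta_\tau=\theta_0+\tau u$. Its noise is made of tilted independent blocks and of a Gaussian component with variance close to $s^2$. Below, $K$ and the $\mathrm O(\cdot)$ terms may depend on all choices made, but not on $n$ or $\tau$.

\medskip\noindent\emph{Step 1: a score on blocks.}
For $\lambda\in(0,1)$, let $\Q$ be the law of a random vector $\mathbf x$ whose length $|\mathbf x|$ equals $l\ge1$ with probability $\lambda(1-\lambda)^{l-1}$. Given $|\mathbf x|=l$, it is distributed as $(\epsilon_1,\dots,\epsilon_l)$ under $P_0$, multiplied by an independent fair sign. Put $S_h(\mathbf x)=\sum_{t=h+1}^{|\mathbf x|}x_tx_{t-h}$. A configuration of times of range $j$ has $(|\mathbf x|-j)_+$ translates in the block, and $\lambda\E_\Q(|\mathbf x|-j)_+=(1-\lambda)^j$. Hence, for $h,l\ge1$,
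\begin{gather*}
G^\lambda(h,l):=\lambda\E_\Q S_hS_l=(1-\lambda)^h1_{h=l}+\mathcal K^\lambda(h,l),\\
\mathcal K^\lambda(h,l)=\sum_t(1-\lambda)^{\mathrm{rg}}\kappa(0,-h,t,t-l).
\end{gather*}
By \eqref{cum} and \eqref{HS}, $\mathcal K^\lambda\to G-\Id$ in Hilbert--Schmidt norm as $\lambda\to0$. So $G^\lambda$ is bounded and $G^\lambda y\to Gy$.

For $g\in\mathbb L^2(\Q)$ put $i(g)=\lambda\E_\Q g^2$ and $\mu_h(g)=\lambda\E_\Q gS_h$, $h\ge0$. The map $g\mapsto\mu(g)=(\mu_h(g))_{h\ge1}\in\mathbb H$ is continuous, because $G^\lambda$ is bounded. For $g=\varsigma\sum_hy_hS_h$ we have $i(g)=\varsigma^2y'G^\lambda y$ and $\mu(g)=\varsigma G^\lambda y$. By \eqref{dual}, we can fix $\lambda$ such that $\|\mathcal K^\lambda-(G-\Id)\|<\eta/4$ and
\begin{equation}\label{score}
0<i(g)<\iota,\qquad|\mu(g)/\varsigma-\Lambda u|<\varepsilon .
\end{equation}
Now clip $g$ to $[-R,R]$, center it conditionally on the length, and set it to zero when $|\mathbf x|>R$. The result converges to $g$ in $\mathbb L^2(\Q)$ as the integer $R$ grows. We may therefore assume that \eqref{score} holds for a function $g$ that is bounded, even, centered given the length, and zero when $|\mathbf x|>R$. Then $\mu_h=\mu_h(g)$ vanishes for $h\ge R$.

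\medskip\noindent\emph{Step 2: an exactly uncorrelated noise.}
Mark each integer independently with probability $\lambda$, and start a new block at each mark. For small $|\tau|$, fill the blocks independently according to $\Q_\tau=(1+\tau g)\Q$, conditioned on their lengths. This defines a stationary process $\xi^\tau$. Each block is symmetric, hence centered. A given time occupies a given position in a block of length $l$ with probability $\lambda\Q(|\mathbf x|=l)$. It follows that $\E\xi^\tau_0\xi^\tau_{-h}=1_{h=0}+\tau\mu_h$. With $\mathsf p(z)=\varsigma^{-1}\sum_{h\ge1}\mu_hz^h$, the spectral density of $\xi^\tau$, relative to $\int$, is
\[
f_\tau=1+\tau\mu_0+2\tau\varsigma\,\mathrm{Re}\,\mathsf p .
\]
Define the even trigonometric polynomial
\begin{equation}\label{q}
q_\tau=\varsigma+\tau\mu_0-|1-\tau\mathsf p|^2f_\tau=s^2|1-\tau\mathsf p|^2+\mathrm O(\tau^2).
\end{equation}
It has degree at most $2R$ and is positive for small $|\tau|$. Let $\zeta^\tau$ be an independent centered Gaussian process with spectral density $q_\tau$, and put
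\[
\epsilon^\tau=\{1-\tau\mathsf p(L)\}\xi^\tau+\zeta^\tau .
\]
The spectral density of $\epsilon^\tau$ is the constant $\varsigma+\tau\mu_0$, so $\epsilon^\tau$ is uncorrelated. Call its law $P^{(\tau)}$.

We check that $(\theta_\tau,P^{(\tau)})\in\mathcal V(\eta,C)$ for some $C$ and all small $|\tau|$. The moments of order $4+\nu$ are bounded, since $g$ is bounded. Generate each block from its length and an independent uniform variable attached to its initial mark. When there is a mark in $(0,h/2]$, the past $(\xi_t^\tau)_{t\le0}$ is determined by the marks and uniform variables up to time $h/2$. When there is a mark in $(h/2,h]$, the future $(\xi_t^\tau)_{t\ge h}$ is determined by those after time $h/2$. The mixing coefficients of $\xi^\tau$ are thus at most $4(1-\lambda)^{\lfloor h/2\rfloor}$. The filter is finite and $\zeta^\tau$ is $2R$-dependent, so $\epsilon^\tau$ is geometrically mixing, uniformly in $\tau$. Hence $P^{(\tau)}\in\mathcal W(C)$ for some $C$.

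The fourth moments of $\epsilon^\tau$ are continuous in $\tau$. By \eqref{cum}, with a geometric bound uniform in $\tau$, we get $G_{P^{(\tau)}}\to G_{P^{(0)}}$ in norm. Given the marks, $\xi^0$ is uncorrelated with variance $1$. Its conditional fourth cumulant is $\kappa$ if the four times share a block, and $0$ otherwise. So the fourth cumulant of $\epsilon^0$ is $(1-\lambda)^{\mathrm{rg}}\kappa$. Therefore $G_{P^{(0)}}=\Id+\varsigma^{-2}\mathcal K^\lambda$, which is within $\eta/2$ of $G$. This proves the claim.

If $P_0$ is symmetric, the random sign has no effect. A fixed window lies in one block with probability tending to one as $\lambda\to0$. Taking $s$ and $\lambda$ small enough then places $P^{(\tau)}$ in any prescribed weak neighbourhood of $P_0$, for all small $|\tau|$.

\medskip\noindent\emph{Step 3: comparison with a simpler experiment.}
Under $(\theta_\tau,P^{(\tau)})$, the sample is $X^\tau=(\phi_{\theta_\tau}(L)\epsilon_t^\tau)_{1\le t\le n}$. Construct $\tilde\xi$ like $\xi^\tau$, but use $\Q_\tau$ only for blocks that start in $[1,n]$, and $\Q$ for the others. Let $\tilde X^\tau=(\phi(L)(\tilde\xi_t+\zeta^0_t))_{1\le t\le n}$, where $\zeta^0$ is independent of $\tilde\xi$ and iid $\mathcal N(0,s^2)$. We claim that the total variation distance between the two laws satisfies
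\begin{equation}\label{tv}
\limsup_{n\to\infty}\ \sup_{|\tau|\le M/\sqrt n}d_{\rm TV}(X^\tau,\tilde X^\tau)\le K_0M\varepsilon/s .
\end{equation}

Couple $\xi^\tau$ and $\tilde\xi$ with the same marks. Blocks that start in $[1,n]$, or are longer than $R$, are taken equal. The other pairs are coupled independently, each differing with probability $\mathrm O(|\tau|)$. Put
\[
\Delta_\tau=\frac{\phi_{\theta_\tau}(1-\tau\mathsf p)}{\phi}-1,\qquad
\chi_\tau=\frac{|\phi_{\theta_\tau}|^2q_\tau}{s^2|\phi|^2}-1 .
\]
Given $(\xi^\tau,\tilde\xi)$, both samples are Gaussian, with covariances $s^2\mathsf T_n((1+\chi_\tau)|\phi|^2)$ and $s^2\mathsf T_n$. Their means differ by $e_1+e_2$, where
\[
e_1=\big((\phi\Delta_\tau)(L)\xi_t^\tau\big)_{1\le t\le n},\qquad e_2=\Phi(\xi^\tau-\tilde\xi).
\]
We have $d_{\rm TV}(\mathcal N(e,\Id+E),\mathcal N(0,\Id))\le|e|/2+2(\mathrm{tr}E^2)^{1/2}$. This follows from Pinsker's inequality if $\mathrm{tr}E^2\le1/4$, and is trivial otherwise. By Lemma~\ref{le:toep}(i) and $f_\tau\le2$,
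\begin{equation}\label{three}
d_{\rm TV}(X^\tau,\tilde X^\tau)\le2\Big(\int\chi_\tau^2k_n\Big)^{1/2}+\frac1s\Big(\int|\Delta_\tau|^2k_n\Big)^{1/2}+\frac1s\Big(\E|\mathsf T_n^{-1/2}e_2|^2\Big)^{1/2}.
\end{equation}

Let $\Delta(z)=\sum_h(\Lambda u)_hz^h-\mathsf p(z)$. By \eqref{score}, $\int|\Delta|^2<\varepsilon^2$. As $\tau\to0$, we have $\Delta_\tau/\tau\to\Delta$ and, by \eqref{q}, $\chi_\tau/\tau\to2\,\mathrm{Re}\,\Delta$, at every $x\ne0$. Moreover $|\log(\phi_{\theta_\tau}/\phi)|\le K|\tau|\log(4/|x|)$. So, for any fixed $\varepsilon_1>0$, both ratios are bounded by $K|x|^{-\varepsilon_1}$ when $|\tau|$ is small. Choose $\varepsilon_1$ with $2\varepsilon_1+2(d_0\vee0)<1$. By Lemma~\ref{le:toep}(i), $k_n/n\le K_0|x|^{-2(d_0\vee0)}$, and $\limsup_nk_n/n\le K_0$ pointwise. The reverse Fatou lemma now applies along any sequence $0<|\tau_n|\le M/\sqrt n$. It shows that both integrals in \eqref{three} have upper limit at most $K_0M^2\varepsilon^2$.

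For the last term, note that $\xi_t^\tau-\tilde\xi_t=0$ for $R\le t\le n$. Given the marks, the nonzero block differences are independent and centered, and have length at most $R$. By Cauchy--Schwarz, their coordinates have second moments $\mathrm O(|\tau|^{1/2})$. Lemma~\ref{le:toep}(ii) gives
\[
\E|\mathsf T_n^{-1/2}e_2|^2\le K|\tau|^{1/2}\sum_{j<R}|\mathsf T_n^{-1/2}\Phi_j|^2\le Kn^{-1/4}\log n\to0 .
\]
This proves \eqref{tv}.

\medskip\noindent\emph{Step 4: conclusion.}
The vector $\tilde X^\tau$ is a function of the marks, $\tilde\xi$ and $\zeta^0$, and this function does not depend on $\tau$. The joint law of these variables has density $\prod_{t=1}^n(1+\tau g_t)$ with respect to their law at $\tau=0$. Here $g_t$ is the value of $g$ on the block starting at $t$, and $g_t=0$ if $t$ is unmarked. At $\tau=0$, the sequence $(g_t)$ is stationary, bounded, $R$-dependent, centered and uncorrelated, with variance $i(g)$. For $\tau=x/\sqrt n$, the log-likelihood ratio is therefore
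\[
x\,n^{-1/2}\sum_{t=1}^ng_t-\tfrac12x^2i(g)+\oP(1),\qquad n^{-1/2}\sum_{t=1}^ng_t\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,i(g)).
\]
This is local asymptotic normality with information $i(g)$.

We use the H\'ajek--Le Cam minimax theorem \cite{LCY} in the following form. Under local asymptotic normality with information $i$, the lower limit of the maximal risk for estimating $x\in[-M,M]$ is at least $\mathcal R_M(i)$, the minimax risk based on one $\mathcal N(x,1/i)$ observation, randomized rules being allowed. The risk $\mathcal R_M(i)$ is nonincreasing in $i$ and tends to $\E\mathcal L(\mathcal Z/\sqrt i)$ as $M\to\infty$.

By \eqref{dual}, $\sqrt n\,c'(\tilde\theta_n-\theta_\tau)=\sqrt n\,c'(\tilde\theta_n-\theta_0)-x$. Apply the minimax theorem to $\tilde\theta_n(\tilde X^\tau)$, and then use \eqref{tv}, Step 2 and $i(g)<\iota$. We obtain
\[
\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{\mathcal V(\eta,C)}\E_{\theta,P}\,\mathcal L\big(\sqrt n\,c'(\tilde\theta_n-\theta)\big)\ge\mathcal R_M(\iota)-K_0M\varepsilon/s .
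\]
The left side does not depend on $\varepsilon$, $M$ or $\iota$, and $s$ was chosen before $\varepsilon$. Let $\varepsilon\to0$, then $M\to\infty$, then $\iota\downarrow1/v$. This gives \eqref{lam}. The symmetric case follows from the end of Step 2.\qed

\subsection{Proof of Proposition~\ref{pr:init}}

Put $\varrho_h(\theta)=\gamma_h(\theta,1)/\gamma_0(\theta,1)$. Suppose that the derivative of $(\varrho_h)_{h\le\ell}$ at $\theta_0$ vanishes in some direction. Then the derivative of $\gamma$ in that direction is proportional to $\partial\gamma/\partial\sigma^2$. For large $\ell$ the direction must be zero, by Lemma~\ref{le:geo}(ii). So finitely many $\varrho_h$ form a bi-Lipschitz map near $\theta_0$.

If $\varrho_h(\theta)=\varrho_h(\theta_0)$ for all $h$, then $|\psi_\theta|$ and $|\psi_{\theta_0}|$ are proportional on the circle. The behaviour at $z=1$ gives $d=d_0$. The rational factors have no zero or pole in the closed disk and equal $1$ at the origin, so they coincide. By (H1), $\theta=\theta_0$. Compactness of $\Theta_1$ now shows that, for large $\ell$, all $\theta$ near $\theta_0$ and all $\tilde\theta\in\Theta_1$,
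\[
|\tilde\theta-\theta|/K\le\max_{h\le\ell}|\varrho_h(\tilde\theta)-\varrho_h(\theta)|\le K|\tilde\theta-\theta| .
\]
By Lemma~\ref{le:lin}, $\max_{h\le\ell}|\hat\gamma_h/\hat\gamma_0-\varrho_h(\theta)|=\OP(\sqrt{\ell/n})$ uniformly on $\mathcal V(\eta,C)$. Comparing $\theta_n^*$ with a grid point nearest to $\theta$ gives $|\theta_n^*-\theta|=\OP(n^{-\beta})$.

Each observation updates $Z_t$, $W_t$ and the running sums in $\mathrm O(\ell)$ operations. Each of the at most $n/B$ batches updates the total of the batch sums and of their outer products in $\mathrm O(\ell^2)$ operations. The centering at $\hat\gamma$ is done at the end. The grid has $\mathrm O(n^{1/3})$ points, which are visited one at a time. The $N$ steps cost $\mathrm O(\ell^3)$.\qed

\subsection{Proof of Proposition~\ref{pr:comp}}

(i) Since $G-\Id$ is compact, an injective $G$ is invertible. Lemma~\ref{le:min} then gives $\Id=\Lambda'A=\Lambda'G^{-1}\Lambda\Omega_*$.

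(ii) The residual $\epsilon_t(\theta)=(\phi_{\theta_0}/\phi_\theta)(L)\epsilon_t$ has gradient $-\sum_h\Lambda_h\epsilon_{t-h}$ at $\theta_0$. Hence $J=2\sigma_0^2\Lambda'\Lambda$ and $I=\lim_n\mathrm{Var}\{2\sum_h\Lambda_hV_n(h)\}=4\sigma_0^4\Lambda'G\Lambda$, which gives the formula for $\Omega$. Put $A^\circ=\Lambda(\Lambda'\Lambda)^{-1}$. By \eqref{pyth},
\[
\Omega-\Omega_*=(A^\circ-A)'G(A^\circ-A)\ge0 .
\]
If this matrix vanishes, then $GA^\circ=GA=\Lambda\Omega_*$, so $G$ preserves the range of $\Lambda$. Conversely, suppose that $G$ preserves this range. The columns of $G(A^\circ-A)$ then lie in it, while those of $A^\circ-A$ are orthogonal to it. So $\Omega=\Omega_*$.

(iii) The stronger mixing condition gives $\sum_{h,l}\hat\kappa(h\vee l)\le K\sum_j(j+1)^2\bar\kappa(j)<\infty$. Thus $(G-\Id)\Lambda$ is absolutely summable, whereas $\Lambda=(1/h)_{h\ge1}$ is not. If $\Omega=\Omega_*$, then by (ii) the first sequence is a multiple of the second, so it is zero. In that case $\Omega=(\Lambda'\Lambda)^{-1}=6/\pi^2$.\qed

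\end{document}
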